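# A Short Convergence Proof for FedGF by Coupling with Minibatch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGF (Lee & Yoon, 2024) searches for flat minima in federated learning by interpolating local and global perturbations. Its main theorem states convergence rates for full and partial client participation. We show that the theorem is false under its printed assumptions. We then prove both rates under one additional standard assumption: minibatch gradients are Lipschitz and have bounded variance. The proof takes half a page. It compares each round with a minibatch SGD step on the same batches, and one deterministic inequality controls client drift and both perturbations. We also identify the problem parameters that the $\mathcal O$-notation must hide, and give matching examples.

## 1. Introduction

In federated learning (FL), clients take several gradient steps on private data before a server combines their models (McMahan et al., 2017). Many FL methods use sharpness-aware minimization (SAM; Foret et al., 2021) for these steps. One of them is FedGF, which evaluates each gradient between a perturbed local model and a perturbed global model.

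A convergence proof for such a method appears to need several estimates. The local models drift, the local perturbations rotate, and the global perturbation only approximates its intended direction. *Must these effects be analyzed separately?* They need not be. Each one only moves the point at which a minibatch gradient is evaluated, and the total displacement can be bounded at once.

In this paper, we apply this observation to Theorem 1 of Lee & Yoon (2024). **We do not prove that theorem under its printed hypotheses, because it is false under them** (Theorem 2). We prove both of its bounds after adding Assumption 4, with explicit constants (Theorem 1 and Corollary 1). The proof allows an adaptive interpolation coefficient, unequal data sizes and arbitrary client selection. With exact gradients, the added assumption holds automatically.

## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FedGF

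**Notations:** Client $i\in[N]$ has $m_i$ samples and objective $F_i$. Its gradient on a minibatch $\zeta$ is $\nabla F_i(w,\zeta)$. The global objective $F=\sum_i m_iF_i/\sum_i m_i$ is bounded below. Put

$$F_0=F(w^0)-\inf F,\qquad \mu=\frac{\max_i m_i}{\min_i m_i},\qquad u(v)=\frac v{\|v\|},\qquad u(0)=0.$$

**Local training:** Round $r\in\{0,\dots,R-1\}$ begins with a set $\mathcal S^r$ of $S$ clients and a coefficient $c_r\in[0,1]$. Both may depend arbitrarily on the past. Fresh independent batches $\zeta_{i,k}$ are then drawn for $i\in\mathcal S^r$ and $0\le k<K$.

The perturbed global model is $\tilde w^r=w^r+\rho\,u(w^{r-1}-w^r)$, with $w^{-1}=w^0$. Starting from $w_{i,0}=w^r$, client $i$ computes

$$y_{i,k}=c_r\tilde w^r+(1-c_r)\Big(w_{i,k}+\rho\,u\big(\nabla F_i(w_{i,k},\zeta_{i,k})\big)\Big),\tag{1}$$

$$g_{i,k}=\nabla F_i(y_{i,k},\zeta_{i,k}),\qquad w_{i,k+1}=w_{i,k}-\eta_l\,g_{i,k}.\tag{2}$$

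**Aggregation:** The server sets

$$w^{r+1}=w^r-\eta_g\sum_{i\in\mathcal S^r}q_i\,(w^r-w_{i,K}),\qquad q_i=\frac{m_i}{\sum_{j\in\mathcal S^r}m_j}.\tag{3}$$

The weights are normalized over the participants, so that $\eta_g=1$ gives model averaging.

**Interpolation coefficient:** FedGF takes $c_r$ to be the fraction of recent rounds in which the mean local displacement exceeded a positive threshold. To cover this rule and fixed coefficients together, we define $c\in[0,1]$ by $(1-c)^2=\frac1R\sum_r\mathbb E(1-c_r)^2$.

### 2.2. Motivations: The Claimed Rates

We read the source's average gradient norm in the usual way, as

$$\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^r)\|^2.$$

Take $\eta_l$ and $\rho$ of order $R^{-1/2}$, and $\eta_g=\sqrt{KS}$. Under Assumptions 1–3 of Section 5, Lee & Yoon claim that $\mathcal G_R=\mathcal O(B_{\rm full})$ for $S=N$ and $\mathcal G_R=\mathcal O(B_{\rm part})$ for $S<N$. These are their Eqs. (17) and (18):

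$$B_{\rm full}=\frac{F_0L}{\sqrt{RKN}}+\frac{(1-c)^2\sigma_g^2}{R}+\frac{L^2(1-c)^2\sigma_l^2}{R^{3/2}\sqrt{KN}}+\frac{L^2c^2\epsilon^2}{R},$$

$$B_{\rm part}=\frac{F_0L}{\sqrt{RKS}}+\Big(\frac{(1-c)^2}{R}+1\Big)\sigma_g^2+\frac{L^2(1-c)^2\sigma_l^2}{R^{3/2}\sqrt{KS}}+\frac{L^2(c^2\epsilon^2+1)}{R}.$$

Here $\epsilon\le2$ bounds $\|u(w^{r-1}-w^r)-u(\nabla F(w^r))\|$. Neither expression has a term for the size of the gradient noise, since $\sigma_l$ measures only its effect on directions. A proof therefore has to specify what $\mathcal O$ hides.

## 3. Related Work

### 3.1. Local Training in FL

Analyses of FedAvg with two learning rates typically combine a descent lemma with a recursion for the mean squared client drift (Karimireddy et al., 2020; Yang et al., 2021). Wang et al. (2026) treat partial participation under weaker noise and heterogeneity conditions than ours, without perturbations.

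Three ideas that we use come from the literature on local and incremental methods:

- Minibatch SGD is local SGD with zero local step size (Woodworth et al., 2020).
- A block of steps can be treated as one gradient step with an error (Bertsekas & Tsitsiklis, 2000; Yun et al., 2022).
- A summed drift can be bounded by a fraction of itself and then absorbed, as in analyses of random reshuffling (Mishchenko et al., 2020).

### 3.2. Convergence of Flat Minima Searching

**In centralized learning:** Khanh et al. (2024) and Adly & Le (2026) analyze SAM as inexact gradient descent. Our descent step is the standard one of this kind. Si & Yun (2023) show that an error of order $L^2\rho^2$ is unavoidable, and Theorem 2(c) adapts their sine example. For same-sample extragradient, Yoon & Loizou (2026) show that bounded variance cannot replace samplewise Lipschitz continuity. Theorem 2(a) exhibits the same phenomenon for FedGF.

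**In the FL setting:** Assumption 3 and the form of the claimed rates come from the FedSAM analysis of Qu et al. (2022), on which Fan et al. (2024) also build. The argument closest to ours is Proposition 1 of Yuan et al. (2026), for FedFFT with full participation and uniform weights. It assumes smooth minibatch losses and uses only the length of the perturbation. We adopt both of these choices.

## 4. Proposed Method: Coupling at the Global Model

### 4.1. One Round as One Step

Fix a round, and write $w=w^r$ and $G=\nabla F(w)$. For an array of scalars or vectors $x_{i,k}$, define the weighted average

$$\operatorname{av}x=\sum_{i\in\mathcal S^r}\frac{q_i}{K}\sum_{k=0}^{K-1}x_{i,k}.$$

With $\gamma=\eta_g\eta_lK$, Eqs. (1)–(3) become

$$w^{r+1}=w-\gamma\operatorname{av}g,\qquad y_{i,k}-w=\rho\,d_{i,k}-(1-c_r)\eta_l\sum_{j<k}g_{i,j}.\tag{4}$$

Here $d_{i,k}$ is a convex combination of two values of $u$, so $\|d_{i,k}\|\le1$. We compare $g_{i,k}$ with the gradient of the *same batch at the global model*:

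$$h_{i,k}=\nabla F_i(w,\zeta_{i,k}),\qquad n_{i,k}=h_{i,k}-\nabla F_i(w).\tag{5}$$

### 4.2. In-depth Comparison to the Existing Proofs

Qu et al. (2022) use separate lemmas for the drift of the perturbations and the drift of the models (their Lemmas B.1 and B.2). Lee & Yoon describe their analysis as reducing to that one when $c=0$. We have not consulted their appendix, and we use none of its lemmas. Yuan et al. (2026) remove the perturbation by comparing with the unperturbed local gradient, which leaves the local trajectory to be analyzed.

Comparing at $w$ removes the perturbations and the trajectory in one inequality, before any expectation is taken. The remaining noise terms $n_{i,k}$ are independent. The proof therefore needs no recursion over local steps, no martingale within a round, no estimate of perturbation directions and no client-sampling lemma.

## 5. Theoretical Analysis

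The first three assumptions are those of Lee & Yoon (2024). The fourth is the addition.

**Assumption 1.** *(Smoothness) Every $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 2.** *(Heterogeneity) For all $i$ and $r$, $\|\nabla F_i(w^r)-\nabla F(w^r)\|\le\sigma_g$.*

**Assumption 3.** *(Unbiasedness and directional noise) For all $i$ and $w$, $\mathbb E_\zeta\nabla F_i(w,\zeta)=\nabla F_i(w)$ and $\mathbb E_\zeta\|u(\nabla F_i(w,\zeta))-u(\nabla F_i(w))\|^2\le\sigma_l^2$.*

**Assumption 4.** *(Minibatch regularity) Every $\nabla F_i(\cdot,\zeta)$ is $L$-Lipschitz, and $\mathbb E_\zeta\|\nabla F_i(w,\zeta)-\nabla F_i(w)\|^2\le\sigma^2$ for all $i$ and $w$.*

The inequality in Assumption 3 always holds with $\sigma_l=2$, and our proof does not use it.

### 5.1. Convergence Analysis of FedGF

**Theorem 1.** *Let Assumptions 1–4 hold. For $a,b>0$, let*

$$\eta_l=\frac{a}{\sqrt R\,KL},\qquad \eta_g=\sqrt{KS},\qquad 0\le\rho\le\frac b{\sqrt R},\qquad R\ge49a^2KS.$$

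*Put $\beta=0$ if $S=N$, and $\beta=\sigma_g$ otherwise. Then*

$$\mathcal G_R\le\frac{4F_0L/a+4a\mu\sigma^2}{\sqrt{RKS}}+\frac{40a^2(1-c)^2(\sigma_g^2+\sigma^2)}{R}+\frac{40b^2L^2}{R}+10\beta^2.\tag{6}$$

**Corollary 1.** *If also $F_0>0$, there is a constant $C$, depending only on $a$ and $b$, such that*

$$\mathcal G_R\le C\Big(1+\frac{\mu\sigma^2}{F_0L}+\frac L{F_0}\sqrt{\frac{KN}R}\Big)B_{\rm full}\qquad(S=N),\tag{7}$$

$$\mathcal G_R\le C\Big(1+\frac{\mu\sigma^2}{F_0L}\Big)B_{\rm part}\qquad(S<N).\tag{8}$$

*Both inequalities remain true when the terms involving $\sigma_l$ and $\epsilon$ are deleted.*

**Remark 1.** ***(Both claimed rates are recovered)*** Since $\sqrt{KN/R}\le1/(7a)$ in (7), the prefactors are bounded independently of $R,K,N,S,c,\sigma_g,\sigma_l$ and $\epsilon$. The factor $(1-c)^2$ on the heterogeneity term is preserved. The rates also hold at the perturbed models, because $\|\nabla F(\tilde w^r)\|^2\le2\|\nabla F(w^r)\|^2+2L^2\rho^2$.

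**Remark 2.** ***(Step sizes)*** A constant $a$ is the scaling of Qu et al. (2022), and it produces the claimed leading term. The step $\eta_l=1/\sqrt{RKL}$ is the case $a=\sqrt{KL}$. If the minibatch gradients are only $\tau L$-Lipschitz, with $\tau\ge1$, apply the theorem with $(\tau L,\tau a)$, which leaves $\eta_l$ unchanged.

A lower bound on $R$ of the stated order is needed for stability. For $F_i=Lw^2/2$, exact gradients, $c_r=1$ and $\rho=0$, each round multiplies $w$ by $1-a\sqrt{KS/R}$.

**Remark 3.** ***(Samplewise smoothness is needed only for batch reuse)*** If Eq. (2) uses a fresh batch, the Lipschitz part of Assumption 4 can be dropped. If Eq. (2) uses the exact gradient, all of Assumption 4 can be dropped and $\sigma=0$, even when the perturbations are noisy.

**Remark 4.** ***(Uniform sampling removes the constant term)*** Suppose the $m_i$ are equal and $\mathcal S^r$ is a uniform $S$-subset, independent of the past and of $c_r$. Then $10\beta^2$ in (6) can be replaced by $4a\sigma_g^2\sqrt{K/(RS)}$, the order known for FedAvg (Yang et al., 2021).

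### 5.2. Necessity of the Corrections

**Theorem 2.** *Take $a=1$ and $\rho=R^{-1/2}$. There are one-dimensional problems satisfying Assumptions 1–3, with $L=\mu=1$ and $\sigma_g=0$, that have the following properties.*

*(a) For one fixed problem with bounded gradient noise, FedGF with its adaptive coefficient has $\mathcal G_R=1$ for every $R$. Both $B_{\rm full}$ and $B_{\rm part}$ tend to zero.*

*(b) For each $\sigma>0$, there is a quadratic problem satisfying Assumption 4 on which, if $K=1$ or $c_r\equiv1$, every starting point gives*

$$\liminf_{R\to\infty}\sqrt{RKS}\;\mathcal G_R\ge\sigma^2/2.$$

*(c) For each $R$, there is a problem with exact gradients on which FedGF with its adaptive coefficient has*

$$\mathcal G_R=\frac4{\pi^2}\cdot\frac L{F_0}\sqrt{\frac{KN}R}\;B_{\rm full}=\sqrt{RKN}\,B_{\rm full}.$$

**Remark 5.** ***(What cannot be improved)*** Part (a) refutes both printed bounds, even with problem-dependent constants, and whether or not the gradient norm is squared. In part (b), $\sqrt{RKS}$ times the relevant claimed bound tends to $F_0L$. Hence the ratio $\sigma^2/(F_0L)$ in (7) and (8) is necessary, and the claimed rates fail when $F_0=0$. Part (c) shows that the remaining term in the prefactor of (7) is necessary.

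All proofs are given in Appendix A.

## 6. Conclusion

A round of FedGF is a minibatch SGD step plus an error that is bounded by a small multiple of itself and known quantities. This gives one short proof for full and partial participation. The printed theorem needs an additional hypothesis and problem-dependent constants. With these corrections, both of its rates hold.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Use the notation of Section 4.1, and let $\mathbb E_r$ denote expectation given the past, $\mathcal S^r$ and $c_r$. Put $\theta=(1-c_r)\eta_lKL=(1-c_r)a/\sqrt R$. Both $\theta$ and $L\gamma=a\sqrt{KS/R}$ are at most $1/7$.

**Coupling:** By Assumption 4 and Eq. (4),

$$\|g_{i,k}-h_{i,k}\|\le L\|y_{i,k}-w\|\le L\rho+\frac\theta K\sum_{j=0}^{K-1}\|g_{i,j}\|.$$

Averaging shows that $D=\operatorname{av}\|g-h\|$ satisfies $D\le L\rho+\theta(D+\operatorname{av}\|h\|)$. Since $\theta\le1/2$,

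$$D\le2L\rho+2\theta\operatorname{av}\|h\|.\tag{9}$$

**Noise and error:** Write $\operatorname{av}g=G+e+\bar n$, where

$$\bar n=\operatorname{av}n,\qquad e=\operatorname{av}(g-h)+s,\qquad s=\sum_{i\in\mathcal S^r}q_i\nabla F_i(w)-G.$$

Under $\mathbb E_r$, the $n_{i,k}$ are independent and centered. Also $\sum_iq_i^2\le\max_iq_i\le\mu/S$. Therefore

$$\mathbb E_r\bar n=0,\qquad \mathbb E_r\|\bar n\|^2\le\frac{\mu\sigma^2}{KS}.\tag{10}$$

We have $s=0$ when $S=N$, and $\|s\|\le\sigma_g$ in every case by Assumption 2. Thus (9) and Assumption 2 give

$$\|e\|\le\beta+2L\rho+2\theta\|G\|+2\theta\sigma_g+2\theta\operatorname{av}\|n\|.$$

Apply Cauchy–Schwarz to these five terms. Jensen's inequality gives $\mathbb E_r(\operatorname{av}\|n\|)^2\le\sigma^2$, and $20\theta^2\le1/2$. Hence

$$\mathbb E_r\|e\|^2\le\tfrac12\|G\|^2+5\beta^2+20L^2\rho^2+20\theta^2(\sigma_g^2+\sigma^2).\tag{11}$$

**Descent:** By $L$-smoothness of $F$, the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, and $L\gamma\le1/2$,

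$$\begin{aligned}F(w^{r+1})-F(w)&\le-\gamma\langle G,G+e+\bar n\rangle+\frac\gamma2\|G+e\|^2+L\gamma^2\|\bar n\|^2\\&=\frac\gamma2\big(\|e\|^2-\|G\|^2\big)-\gamma\langle G,\bar n\rangle+L\gamma^2\|\bar n\|^2.\end{aligned}$$

Take $\mathbb E_r$, insert (10) and (11), and multiply by $4/\gamma$:

$$\|G\|^2\le\frac4\gamma\big(F(w^r)-\mathbb E_rF(w^{r+1})\big)+\frac{4L\gamma\mu\sigma^2}{KS}+40\theta^2(\sigma_g^2+\sigma^2)+40L^2\rho^2+10\beta^2.$$

Since $F$ is bounded below, this shows inductively that every $\mathbb EF(w^r)$ is finite. Take expectations and average over $r$. The first term telescopes to at most $4F_0/(\gamma R)$. Substituting $\gamma$, $\theta$ and the bound on $\rho$ gives (6). ∎

### A.2. Proofs of Corollary 1 and Remarks 3 and 4

**Corollary 1:** Let $A=F_0L/\sqrt{RKS}$ be the leading term of the claimed bound. Since $1/R\le1/(7a\sqrt{RKS})$, the terms of (6) containing $\sigma^2$ total at most $10a\frac{\mu\sigma^2}{F_0L}A$.

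For $S<N$, every other term of (6) occurs in $B_{\rm part}$, up to a factor depending on $a$ and $b$. For $S=N$, we have $\beta=0$, and the only other term absent from $B_{\rm full}$ is a multiple of

$$\frac{L^2}R=\frac L{F_0}\sqrt{\frac{KN}R}\,A.$$

No term involving $\sigma_l$ or $\epsilon$ was used. ∎

**Remark 3:** Replace (5) by $n_{i,k}=g_{i,k}-\nabla F_i(y_{i,k})$ and $h_{i,k}=\nabla F_i(w)+n_{i,k}$. Assumption 1 then gives $\|g_{i,k}-h_{i,k}\|\le L\|y_{i,k}-w\|$. Ordered by $k$ and then by $i$, the $n_{i,k}$ are martingale differences with second moments at most $\sigma^2$. They vanish for exact gradients. So (10) holds, and the rest of A.1 is unchanged. ∎

**Remark 4:** Do not condition on $\mathcal S^r$, and move $s$ from $e$ into $\bar n$. Being a centered sample mean without replacement, $s$ has mean zero and second moment at most $\sigma_g^2/S$. It is uncorrelated with $\operatorname{av}n$, which is centered given $\mathcal S^r$. Thus $\beta$ disappears from (11), and the bound in (10) gains $\sigma_g^2/S$. This contributes $4L\gamma\sigma_g^2/S=4a\sigma_g^2\sqrt{K/(RS)}$ to (6). ∎

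### A.3. Proof of Theorem 2

All clients hold the same data, so $\sigma_g=0$ and $\mu=1$. In (a) and (b), there are two sample losses $\ell_\pm$, and a batch is one of them chosen uniformly. Assumption 3 then holds with $\sigma_l=2$. The adaptive coefficient starts at $0$ and stays there as long as no client moves.

**(a)** Let $w^0=0$, $F(w)=(w+1)^2/2$ and $\ell_\pm=F\pm\phi$. Define $\phi(0)=0$ and, for $0<|w|\le1$,

$$\phi(w)=2w+\frac{\chi(w)w^3}{4\pi}\sin\frac{2\pi}{w^2},\qquad\chi(w)=2+\operatorname{sign}(w)(1+w).$$

Extend $\phi$ affinely outside $[-1,1]$ with matching slopes. Then $\phi$ is differentiable, $\phi'(0)=2$, and for $0<|w|\le1$,

$$\phi'(w)=2+\frac{(\chi(w)w^3)'}{4\pi}\sin\frac{2\pi}{w^2}-\chi(w)\cos\frac{2\pi}{w^2}.$$

The gradient noise $\pm\phi'$ is therefore bounded. Because $\rho^{-2}=R$ is an integer, $\phi'(\rho)=-(1+\rho)$ and $\phi'(-\rho)=1-\rho$. Hence

$$\ell_+'(0)=3,\qquad\ell_+'(\rho)=0,\qquad\ell_-'(0)=-1,\qquad\ell_-'(-\rho)=0.$$

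With $c_r=0$, the batch $\ell_\pm$ perturbs $0$ to $\pm\rho$, where its own gradient vanishes. No model ever moves, whatever the learning rates are. Thus $\mathcal G_R=F'(0)^2=1$, while both claimed bounds are $\mathcal O(R^{-1/2})$.

Only three values of $\phi'$ were used. For any single $R$, one may therefore take $\phi\in C^\infty$ with $|\phi'|\le2$ instead.

**(b)** Let $\ell_\pm(w)=w^2/2\pm\sigma w$, and take $R\ge KS$, so that $\gamma=\sqrt{KS/R}\le1$. If $K=1$ or $c_r\equiv1$, Eq. (4) gives

$$w^{r+1}=(1-\gamma)w^r-\gamma\bar n^r-\gamma\delta^r,\qquad|\delta^r|\le\rho.$$

The $\bar n^r$ are independent and centered, with variance $\sigma^2/(KS)$. Let $z^r$ follow the same recursion with $\delta^r=0$ and $z^0=w^0$. By induction, $|w^r-z^r|\le\rho$. Moreover,

$$\mathbb E(z^r)^2\ge\frac{\gamma^2\sigma^2}{KS}\sum_{j<r}(1-\gamma)^{2j}\ge\frac{\gamma\sigma^2}{2KS}\big(1-(1-\gamma)^{2r}\big).$$

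Average over $r$, using $\sum_r(1-\gamma)^{2r}\le1/\gamma$. The triangle inequality in $L^2$ then yields

$$\sqrt{\mathcal G_R}\ge\left[\frac{\sigma^2}{2\sqrt{RKS}}\Big(1-\frac1{\sqrt{RKS}}\Big)\right]^{1/2}-R^{-1/2}.$$

Multiply by $(RKS)^{1/4}$ and let $R\to\infty$.

**(c)** Use exact gradients, so that $\sigma=\sigma_l=0$. Let $w^0=0$ and

$$F(w)=\frac{4\rho^2}{\pi^2}\sin\frac{\pi w}{2\rho}.$$

Then $|F''|\le1$, $F'(0)=2\rho/\pi>0$ and $F'(\rho)=0$. No model moves, so $c=0$ and $\mathcal G_R=4/(\pi^2R)=F_0$. Since $B_{\rm full}=F_0/\sqrt{RKN}$, both identities follow. ∎
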